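# Pick-Kernel Drifting: Learning Every Distribution with a Fixed Bandwidth and a Dimension-Free Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Flow Drifting moves generated samples along a field built from the ratio of two kernel density estimates (KDEs). Its particle dynamics is not a Wasserstein gradient flow, and its minibatch field is biased. We show that both obstacles can be overcome with **Pick kernels**, $k=1/(1-u)$ with $u$ positive semidefinite. This class contains the spherical logarithmic kernel of Cao, Wei and Liu. For these kernels, the expected minibatch log-KDE is a strongly monotone function of the distribution once the batch size exceeds an explicit threshold. The threshold depends on neither the dimension nor the target. For the logarithmic kernel with bandwidth parameter $c$ it is $1+2\log(1+1/c)$.

We deduce exact identifiability at finite batch size and asymptotic stability of every smooth positive target. We then prove global convergence. On the sphere, and on any compact analytic manifold, one fixed smooth kernel, one fixed batch size and one schedule of data noise drive the drifting flow to *every* probability measure, uniformly in Wasserstein distance. A split-batch estimator extends these results to the reverse KL, $\chi^2$ and mixed flows. In contrast, the von Mises–Fisher kernel is unstable at every finite batch size $B\ge2$, and monotonicity in all dimensions requires tails at least as heavy as $|x|^{-2}$.

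## 1 Introduction

A drifting model [1] trains a one-step generator by pushing its samples toward the data distribution $p$ and away from the generated distribution $q$. Cao, Wei and Liu [2] write this motion as $-\nabla f'(q_{\rm kde}/p_{\rm kde})$. They vary the divergence $f$, move the construction to the sphere, and propose a logarithmic kernel whose heavy tails they expect to help.

Whether the procedure reaches $p$ was left unsettled, for two reasons. First, the dissipation inequality in [2] concerns a flow of smoothed densities, which the particles do not follow [3]. For the Gaussian kernel, the field is not the Wasserstein gradient of any $C^2$ energy [4]. Second, training sees only minibatch KDEs, and [2] names their behavior in high dimension as its limitation. Self-normalization biases the field by $O(1/B)$ at batch size $B$ [5]. A smooth kernel responds exponentially weakly to fine detail, so even a tiny bias can reverse the restoring force.

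**Key observation.** On $\mathbb S^{d-1}$, take the following member of the logarithmic family of [2]:
$$k(x,y)=1+\tfrac12\log\frac{1+c}{1+c-x^\top y},\qquad c>0 .$$
Let $\hat P,\hat Q$ be the KDEs of $B$ independent samples from $p$ and from $q$. If $B>1+2\log(1+1/c)$, then for all probability measures $p,q$,
$$\int \mathbb E\Big[\log\frac{\hat Q}{\hat P}\Big]\,d(q-p)\ \ge\ \delta\,\mathrm{MMD}_\ell^2(p,q). \tag{1}$$
Here $\ell$ is an explicit characteristic kernel, and $\delta>0$ depends only on $c$ and $B$. There is no error term and no dependence on $d$. For $c=10^{-6}$, a batch of 29 suffices.

Inequality (1) replaces the missing energy. It leads to four results.

1. **Finite-batch identifiability.** The mean minibatch field vanishes identically only if $p=q$ (Corollary 4.4).
2. **Stability at any bandwidth.** Every smooth positive target attracts all nearby smooth densities (Theorem 4.6).
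3. **Global convergence.** With a noise schedule applied to the data alone, the flow converges to every target, including singular ones. The schedule does not depend on the target (Theorem 4.7).
4. **Stochastic training.** Stop-gradient SGD converges locally to a realizable target, with no bias floor (Theorem 4.9).

The closest convergence theorem for drifting that we know of [4] uses infinite batches, a continuum of bandwidths reaching zero, and targets near a uniform or Gaussian law. Theorem 4.7 needs none of these. In exchange, it gives no exponential rate.

## 2 Related Work

**Drifting models.** The Gaussian drifting field is a difference of smoothed scores [2, 6, 7]. Identifiability of the population field is known for several kernel classes [2, 8, 9]. Turan et al. [7] study a linearization with a locally flat target and propose shrinking the bandwidth during training. Stéphanovitch and Aamari [4] prove lower bounds on convergence rates at a fixed bandwidth.

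**Finite batches.** Zhang et al. [5] reduce the minibatch bias from $O(1/B)$ to $O(1/B^2)$. Balasubramanian [10] gives conditional, time-averaged bounds on the velocity of finitely many particles. We leave the bias in place and show that the biased field has the right sign.

**MMD flows.** The Wasserstein gradient flow of the MMD was introduced in [11]. Chizat et al. [12] prove global rates for the Coulomb kernel and local rates for smoother Sobolev kernels. Lin and Rigollet [13] treat the uniform target. These flows have an energy, and their fields involve no self-normalization.

**Pick kernels and other borrowed tools.** Kernels of the form $1/(1-u)$ come from Nevanlinna–Pick interpolation [14]. It is standard there that $u(\cdot,z)$ is a contractive multiplier, so that $k(\cdot,z)$ has positive real part [14, 15]. Our main new step shows that this survives a deformation of the kernel that depends on the minibatch. Monotonicity in the sense of (1) is the Lasry–Lions condition [16]. The stability proof lets high norms grow while low norms decay, as in Nash–Moser schemes. The data schedule draws on Moser's path of mixtures [17] and on noise annealing [18]. Theorem 4.9 follows the pattern of local analyses of GAN training [19].

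## 3 Preliminaries

### 3.1 Notation

The space $\mathcal X$ is $\mathbb R^d$ or a connected Riemannian manifold, and $\mathcal P(\mathcal X)$ is its set of Borel probability measures. We write $\langle\psi,\sigma\rangle=\int\psi\,d\sigma$. For symmetric kernels, $\kappa\succeq\kappa'$ means that $\kappa-\kappa'$ is positive semidefinite (psd). Pointwise products of psd kernels are psd. On a compact manifold, densities refer to normalized volume.

### 3.2 Kernel Density Estimates and Reproducing Kernels

The KDE of $\mu$ is $K\mu(x)=\int k(x,y)\,d\mu(y)$. We put $P=Kp$ and $Q=Kq$.

For a bounded continuous psd kernel $\kappa$, let $\|\sigma\|_\kappa^2=\iint\kappa\,d\sigma\,d\sigma$, so that $\mathrm{MMD}_\kappa(p,q)=\|q-p\|_\kappa$. A function $\psi$ lies in the reproducing kernel Hilbert space $\mathcal H_\kappa$ with norm at most $C$ exactly when $|\langle\psi,\tau\rangle|\le C\|\tau\|_\kappa$ for all finite signed measures $\tau$.

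### 3.3 Drifting Potentials

We consider divergences with
$$f'(r)=\int_0^1\frac{r-1}{sr+1-s}\,d\nu(s),\qquad \nu\in\mathcal P([0,1]). \tag{2}$$
This is Löwner's representation of operator monotone functions. Lebesgue measure gives the forward KL. Unit mass at $0$ gives $\chi^2$, and unit mass at $1$ gives the reverse KL. Measures on $\{0,1\}$ give the mixed flows of [2].

Let $\hat P,\hat P'$ and $\hat Q,\hat Q'$ be the KDEs of independent batches of $B$ i.i.d. samples from $p$ and $q$.

**Definition 3.1 (Potentials).** We set $\phi_{p,q}=\mathbb E\hat\phi$ and $V_{p,q}=-\nabla\phi_{p,q}$ in each of three cases:

- **(P) Population:** $\hat\phi=f'(Q/P)$.
- **(M) Minibatch:** $\hat\phi=\log(\hat Q/\hat P)$.
- **(S) Split batch:** $\displaystyle\hat\phi=(\hat Q-\hat P)\int_0^1\frac{d\nu(s)}{s\hat Q'+(1-s)\hat P'}$.

Case (M) is the forward KL algorithm of [2], with each query point left out of its own batch. We introduce (S) because direct substitution can fail for other divergences. For example, the plug-in $\chi^2$ potential has mean $P\,\mathbb E[1/\hat P]-1$ at $q=p$, which need not be constant.

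### 3.4 The Drifting Flow

The idealization of training with small steps and exact regression is
$$\partial_tq_t=\operatorname{div}(q_t\nabla\phi_{p,q_t}). \tag{3}$$
In cases (M) and (S), the batch size in (3) stays finite.

On a compact manifold with a smooth positive kernel, all spatial derivatives of $V_{p,q}$ are bounded uniformly in $p$ and $q$. The field is also Lipschitz in $q$ for $W_1$. The usual fixed-point argument [20] therefore gives a unique global solution. It is a pushforward of $q_0$ by diffeomorphisms, so smooth densities stay smooth.

## 4 Method: Pick-Kernel Drifting

The argument has three layers.

- **Foundation** (4.1): the class of kernels.
- **Engine** (4.2–4.3): monotonicity and identifiability.
- **Instantiation** (4.4–4.5): convergence of the flow and of stochastic training.

### 4.1 Foundation: Pick Kernels

**Assumption 4.1 (Pick kernel and batch size).** The kernel $k$ is characteristic and
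$$k=\frac1{1-u},\qquad u\text{ continuous and psd},\qquad \sup_xu(x,x)\le\rho<1 .$$
Put $R=1/(1-\rho)$, so that $\frac12\le k\le R$. In case (M) we require
$$B>4R-3. \tag{4}$$
In case (S), every $B\ge1$ is allowed.

Whenever velocities are mentioned, we also assume K2 and K4 of [2]: $k$ is $C^1$ in $x$, and $M_k=\sup|\nabla_xk|<\infty$. Multiplying $k$ by a constant changes none of the potentials.

**Proposition 4.2 (Examples; proof in Appendix A).** The following are Pick kernels for all $c,h>0$.

| Space | Kernel | Condition (4) |
|---|---|---|
| $\mathbb S^{d-1}$ | $1+\lambda\log\frac{1+c}{1+c-x^\top y}$, with $0<\lambda\le\frac12$ | $B>1+4\lambda\log(1+1/c)$ |
| $\mathbb R^d$ | $1+\lambda(1+\lVert x-y\rVert^2/h^2)^{-s}$, with $\lambda>0$, $0<s\le1$ | $B>1+4\lambda$ |

The first row is $\lambda$ times the kernel $k_{c,\alpha}$ of [2], with $\alpha=e^{-1/\lambda}/(1+c)$. The second is the inverse multiquadric plus a constant.

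### 4.2 Monotonicity under Minibatch Approximation

Let $\beta=2/(B-1)$ in case (M), and $\beta=0$ otherwise. Define
$$\gamma=\sqrt{\rho(1+2\beta)},\qquad \delta=1-\gamma,\qquad \ell=\int_0^1\frac{dt}{1+2\beta t-u}.$$
Condition (4) says exactly that $\delta>0$. We have $\ell=k$ if $\beta=0$, and $\ell=\frac1{2\beta}\log(1+2\beta k)$ otherwise. Expanding in powers of $u$ gives
$$\sum_{j\ge0}(1+2\beta)^{-j-1}u^j\ \preceq\ \ell\ \preceq\ \sum_{j\ge0}u^j=k. \tag{5}$$
Thus $\|\sigma\|_\ell=0$ forces $\|\sigma\|_k=0$, and $\ell$ is characteristic.

For a signed measure $\sigma$ of mass zero, let $M_p\sigma=\frac{d}{d\epsilon}\big|_{\epsilon=0}\phi_{p,p+\epsilon\sigma}$ be the linearized potential.

**Theorem 4.3 (Strong monotonicity; proof in Appendix B).** Under Assumption 4.1, in each of the three cases and for all $p,q\in\mathcal P(\mathcal X)$,
$$\langle\phi_{p,q},q-p\rangle\ge\delta\|q-p\|_\ell^2,\qquad \|\phi_{p,q}\|_{\mathcal H_\ell}\le\frac{16}\delta\|q-p\|_\ell. \tag{6}$$
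For every finite signed measure $\sigma$ of mass zero,
$$\langle M_p\sigma,\sigma\rangle\ge\delta\|\sigma\|_\ell^2,\qquad \|M_p\sigma\|_{\mathcal H_\ell}\le\frac{16}\delta\|\sigma\|_\ell. \tag{7}$$

The operator $M_p$ is generally not symmetric, which is why there is no energy. By (7), its symmetric part controls all of it.

### 4.3 Finite-Batch Identifiability

**Corollary 4.4.** Under Assumption 4.1, $V_{p,q}\equiv0$ implies $p=q$. If $W_1(p,q)<\infty$, then
$$\delta\,\mathrm{MMD}_\ell^2(p,q)\le\|V_{p,q}\|_\infty\,W_1(p,q).$$

Indeed, $\phi_{p,q}$ is $\|V_{p,q}\|_\infty$-Lipschitz, and it is constant when the field vanishes. Both claims follow from (6).

### 4.4 Convergence on Riemannian Manifolds

On a compact manifold, let $(e_i)$ be an orthonormal eigenbasis with $-\Delta e_i=\omega_i^2e_i$.

**Assumption 4.5 (Geometry).** Assumption 4.1 holds, together with one of the following.

- **(a)** $\mathcal X=\mathbb S^{d-1}$ with $d\ge2$, and $u=\sum_{j\ge0}b_j(x^\top y)^j$, where $b_j\ge0$, $b_1>0$ and the radius of convergence exceeds $1$. The logarithmic kernels of Proposition 4.2 have this form.
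- **(b)** $\mathcal X$ is a compact real-analytic Riemannian manifold without boundary, and $u$ is a positive multiple of the Poisson kernel $\sum_ie^{-h\omega_i}e_i(x)e_i(y)$, for any $h>0$.

Fix an integer $s_0>1+\frac12\dim\mathcal X$, and put $s_*=s_0+6$. Call a family of probability densities *regular* if it has a common positive lower bound and is bounded in every $C^r$.

**Theorem 4.6 (Stability of smooth positive targets; proof in Appendix D).** Under Assumption 4.5, every regular family $\mathcal F$ has constants $\varepsilon_0,C>0$ with the following property. Let $p\in\mathcal F$, and let $q_0$ be a smooth probability density with $\|q_0-p\|_{H^{s_*}}\le\varepsilon_0$. Then the solution of (3) satisfies:

1. $\sup_t\|q_t-p\|_\infty\le C\|q_0-p\|_{H^{s_*}}$.
2. $\|q_t-p\|_{H^r}\le C_{r,N}\log^{-N}(e+t)$ for all $r,N\ge0$.

The constants $C_{r,N}$ are uniform over $p\in\mathcal F$ and over any set of such $q_0$ that is bounded in every Sobolev space.

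To reach a distant or singular target, we corrupt the data. Fix a smooth positive density $q_0$, for instance the uniform one, and set
$$p^s=(1-s)\,q_0+s\,e^{(1-s)\Delta}p,\qquad 0\le s<1 .$$
A sample of $p^s$ is either a sample of $q_0$ or a data point with Brownian noise added.

**Theorem 4.7 (Global convergence to every target; proof in Appendix E).** Under Assumption 4.5, in each of the cases (P), (M) and (S), there is a nondecreasing, piecewise constant schedule $s(t)\to1$, *independent of $p$*, such that the solutions of
$$\partial_tq_t=\operatorname{div}\big(q_t\nabla\phi_{p^{s(t)},\,q_t}\big)$$
started at $q_0$ satisfy
$$\lim_{t\to\infty}\ \sup_{p\in\mathcal P(\mathcal X)}W_2(q_t,p)=0 .$$
If $p$ is smooth and positive, a finite warm-up suffices. After finitely many stages with targets $(1-s)q_0+sp$, chosen depending on $p$, the unmodified flow (3) converges to $p$ in $C^\infty$.

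The kernel and the batch size never change, and no noise is added to generated samples.

**Remark 4.8 (Other potentials).** The proofs use the potential only through (7) and Lemma C.2. After a constant time change, both theorems therefore cover $f'(Q/P)$ for every smooth $f$ with $f''(1)>0$. They also cover the MMD potential $Q-P$.

### 4.5 Training Pipeline

Let $G_\theta$ be a generator with finitely many parameters and output law $q_\theta$.

> **Algorithm 1.** Choose a Pick kernel and a batch size as in Assumption 4.1. At step $t$:
> 1. Draw the data batches and the generated batches, and form $\hat\phi$.
> 2. Draw an independent latent $\epsilon$, and set $x=G_{\theta_t}(\epsilon)$.
> 3. Set $\theta_{t+1}=\theta_t-\eta_t\,\partial_\theta G_{\theta_t}(\epsilon)^\top\nabla\hat\phi(x)$.

Step 3 is an SGD step on the stop-gradient loss of [1, 2].

**Theorem 4.9 (Exact recovery; proof in Appendix F).** Let Assumption 4.1 hold, and suppose that $\Theta^*=\{\theta:q_\theta=p\}$ is nonempty. Assume:

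- $G_\theta$ is $C^1$ in $\theta$, with $\|\partial_\theta G_\theta\|\le J$.
- The map $\theta\mapsto\int\ell(\cdot,y)\,dq_\theta(y)\in\mathcal H_\ell$ has an $L$-Lipschitz derivative.
- $\|q_\theta-p\|_\ell\ge\varsigma\operatorname{dist}(\theta,\Theta^*)$ whenever $\operatorname{dist}(\theta,\Theta^*)\le r$, where $\varsigma,r>0$ and $16Lr\le\delta^2\varsigma$.

Let $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, and put $\Gamma=4(1+R)M_kJ$. Then $\operatorname{dist}(\theta_t,\Theta^*)\to0$ with probability at least
$$1-\frac{\operatorname{dist}(\theta_0,\Theta^*)^2+\Gamma^2\sum_t\eta_t^2}{r^2}.$$

No regularity of $p$ is needed here. For the logarithmic kernel, $M_k\le\lambda/\sqrt{2c}$ in every dimension.

## 5 Counterexamples

Conditions K1–K4 of [2] do not imply these results. The other spherical kernel proposed there fails at the simplest target.

**Proposition 5.1 (von Mises–Fisher instability; proof in Appendix G).** Let $k=e^{\kappa x^\top y}$ on $\mathbb S^{d-1}$, with $d\ge2$ and $\kappa>0$. For every $2\le B<\infty$, the linearization of the minibatch flow (M) at the uniform target has an exponentially growing solution.

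Light tails cause a failure even with infinite batches.

**Theorem 5.2 (Heavy tails are necessary; proof in Appendix G).** Let $k(x,y)=g(|x-y|^2)$ be positive, continuous and psd in every dimension, with $\liminf_{t\to\infty}t\,g(t)=0$. Then some $\mathbb R^d$ carries a probability measure $\mu$ and a signed measure $\sigma$ of mass zero, both finitely supported, with
$$\langle K\sigma/K\mu,\sigma\rangle<0. \tag{8}$$
If $k$ is $C^1$, there is also a smooth one-parameter generator whose true parameter repels the mean population update, for every smooth $f$ with $f''(1)>0$.

Inequality (8) thus occurs for Gaussian, Laplace and Matérn kernels, and for inverse multiquadrics with exponent $s>1$. The threshold is sharp: letting $\lambda\to\infty$ in Proposition 4.2 and using (7) excludes (8) for $0<s\le1$.

## 6 Conclusion and Discussion

Drifting can converge without an energy. For Pick kernels the mean potential is monotone, and self-normalized minibatching preserves this above an explicit batch size. The logarithmic kernel of [2] therefore gives an identifiable method that, with a data schedule, converges globally at a batch size independent of the dimension.

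**Limitations.** The batch size and the constants in Theorem 4.3 are dimension-free, but the training time in Theorem 4.7 is not. Its schedule is slow and not explicit. For comparison, fixed-bandwidth Gaussian drifting has logarithmic worst-case lower bounds [4]. Theorems 4.6 and 4.7 concern the mean flow, and the result for SGD is local. We report no experiments.

**Future work.** We do not know whether (4) can be removed in case (M). We also do not know for which targets the schedule can be dropped.

# Appendix

## A Analysis of Specific Kernel Families

**Logarithmic kernel.** Kaluza's lemma [14] states that if $c_0=1$, $c_j>0$ and $c_j^2\le c_{j-1}c_{j+1}$, then $1-1/\sum_jc_j\zeta^j$ has nonnegative Taylor coefficients.

Here $\zeta=x^\top y/(1+c)$ and $c_j=\lambda/j$ for $j\ge1$. The inequality holds for $j\ge2$, and for $j=1$ it reads $\lambda\le\frac12$. So $u=1-1/k$ has nonnegative coefficients, with $b_1=\lambda/(1+c)$. On $|\zeta|<1$ we have $\operatorname{Re}k\ge1-\lambda\log2>0$, so the series for $u$ converges there. Hence $u$ is psd, and we may take $R=k(x,x)=1+\lambda\log(1+1/c)$.

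All coefficients of $k$ are positive. So $\|\sigma\|_k=0$ forces every moment of $\sigma$ to vanish, and $k$ is characteristic. Finally, with $z=x^\top y$,
$$|\nabla_xk|=\frac{\lambda\sqrt{1-z^2}}{1-z+c}\le\frac{\lambda}{\sqrt{2c}} .$$

**Inverse multiquadric plus a constant.** Here $u=\lambda/\big(\lambda+(1+|x-y|^2/h^2)^s\big)$. As a function of $|x-y|^2$, this is a completely monotone function composed with a Bernstein function, so it is completely monotone. By Schoenberg's theorem [23], a continuous kernel $g(|x-y|^2)$ is psd in every dimension exactly when $g$ is completely monotone. So $u$ is psd, and $R=1+\lambda$. The kernel is a constant plus a positive mixture of Gaussians, so it is characteristic. ∎

## B Proof of Strong Monotonicity (Theorem 4.3)

Fix a finite set $F\subset\mathcal X$. Until B.4, $\sigma$ and $\tau$ are signed measures on $F$ of arbitrary mass.

### B.1 Deformed Kernels

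For a function $b\ge0$, define
$$k_b(x,y)=\frac1{1+b(x)+b(y)-u(x,y)}=\int_0^\infty e^{-s}e^{-sb(x)}e^{-sb(y)}e^{su(x,y)}\,ds. \tag{9}$$
Write $u(x,y)=\langle\xi(x),\xi(y)\rangle$. The feature map $\xi$ is injective because $k$ is characteristic. Hence $e^{su}$ and $k_b$ are strictly positive definite on $F$.

Let $(\cdot,\cdot)_b$ and $\|\cdot\|_b$ be the inner product and norm that $k_b$ defines on measures. A function $w$ acts by $\sigma\mapsto w\sigma$, with operator norm $\|w\|_{{\rm op},b}$. We use three facts.

*Cauchy–Schwarz.* By (9),
$$\Big|\iint\frac{d\tau(x)\,d\sigma(y)}{1+b(x)+b'(y)-u(x,y)}\Big|\le\|\tau\|_b\|\sigma\|_{b'}. \tag{10}$$

*Comparison.* Let $b_\theta=b+\theta w\ge0$ for $0\le\theta\le1$. Suppose that $(w\tau,\tau)_{b_\theta}\ge0$ for all $\tau$ and $\theta$. Then
$$\|\sigma\|_{b+w}\le\|\sigma\|_b. \tag{11}$$
Indeed, $-\partial_\theta k_{b_\theta}$ is the product of the psd kernels $(w(x)+w(y))k_{b_\theta}$ and $k_{b_\theta}$.

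*Contraction.* Put $u_z=u(\cdot,z)$. Since $\|\xi(z)\|^2\le\rho$, we have $u_z(x)u_z(y)\preceq\rho\,u(x,y)$. Also $uk_b=(1+b(x)+b(y))k_b-1$. Therefore
$$\|u_z\sigma\|_b^2\le\rho\big(\|\sigma\|_b^2+2(b\sigma,\sigma)_b\big). \tag{12}$$

**Lemma B.1 (Reciprocal of a KDE).** Let $\mu$ be a probability measure. Suppose that $\|u_z\|_{{\rm op},b}\le\gamma'\le1$ for $\mu$-almost every $z$. Then $w=1/K\mu$ satisfies
$$\|w\|_{{\rm op},b}\le2,\qquad (w\sigma,\sigma)_b\ge(1-\gamma')\|\sigma\|_b^2 .$$

*Proof.* Put $\tau=w\sigma$ and $\tau_z=k(\cdot,z)\tau$. Then $\int\tau_z\,d\mu(z)=\sigma$ and $\tau=\tau_z-u_z\tau_z$. Hence
$$2(\tau_z,\tau)_b=\|\tau\|_b^2+\|\tau_z\|_b^2-\|u_z\tau_z\|_b^2\ge\|\tau\|_b^2 .$$
Integrating in $z$ gives $\|\tau\|_b^2\le2(\sigma,\tau)_b$, which proves the first claim. We also have $(\tau_z,\tau)_b\ge(1-\gamma')\|\tau_z\|_b^2$. Integrating and applying Jensen's inequality proves the second. ∎

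### B.2 Deforming by the Minibatch

Consider case (M). Let $n=B-1$, fix points $\mathbf z=(z_1,\dots,z_n)$, and set
$$a(x)=\Big(\sum_{j=1}^nk(x,z_j)\Big)^{-1},\qquad \alpha=\delta/n .$$
Recall that $\beta=2/n$. Pointwise, $a\ge(1-\rho)/n\ge\alpha$.

Call $b$ *admissible* if $b=ta+t'\ge0$ for constants $t\ge0$ and $t'\in\mathbb R$ with $t\beta+t'\le\beta$. The admissible functions form a convex set.

**Lemma B.2.** For every admissible $b$,
$$\|a\|_{{\rm op},b}\le\beta,\qquad (a\sigma,\sigma)_b\ge\alpha\|\sigma\|_b^2 .$$

*Proof.* Let $H(\theta)=\max_j\|u_{z_j}\|_{{\rm op},\theta b}$. This is continuous on $[0,1]$, because $k_{\theta b}$ is a continuous family of positive definite matrices. By (12), $H(0)\le\sqrt\rho\le\gamma$.

Suppose that $H(\theta)\le1$. Lemma B.1, applied to the empirical measure of $\mathbf z$, gives $\|a\|_{{\rm op},\theta b}\le\beta$. So
$$(\theta b\,\sigma,\sigma)_{\theta b}\le\theta(t\beta+t')\|\sigma\|_{\theta b}^2\le\beta\|\sigma\|_{\theta b}^2 .$$
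Then (12) gives $H(\theta)^2\le\rho(1+2\beta)=\gamma^2$.

Thus $H$ takes no value in $(\gamma,1]$, an interval that is nonempty by (4). By continuity, $H(1)\le\gamma$. Now apply Lemma B.1 with $\gamma'=\gamma$. ∎

### B.3 The Effect of One Sample

Adding a point $y$ to the batch $\mathbf z$ increases the logarithm of the kernel sum at $x$ by
$$T_{\mathbf z}(x,y)=\log\big(1+a(x)k(x,y)\big).$$
Write $T_{\mathbf z}(\tau,\sigma)=\iint T_{\mathbf z}(x,y)\,d\tau(x)\,d\sigma(y)$.

**Lemma B.3.** For every $\mathbf z$,
$$T_{\mathbf z}(\sigma,\sigma)\ge\frac\delta n\|\sigma\|_\ell^2,\qquad |T_{\mathbf z}(\tau,\sigma)|\le\frac8{n\delta}\|\tau\|_\ell\|\sigma\|_\ell .$$

*Proof.* Frullani's formula gives
$$T_{\mathbf z}(x,y)=\int_0^\infty(1-e^{-sa(x)})\,e^{-s(1-u(x,y))}\,\frac{ds}s .$$
Use the identity $(1-X)+(1-Y)=(1-XY)+(1-X)(1-Y)$ with $X=e^{-sa(x)}$ and $Y=e^{-sa(y)}$. The last product contributes a psd kernel, so
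$$T_{\mathbf z}(x,y)+T_{\mathbf z}(y,x)\ \succeq\ \log\Big(1+\frac{a(x)+a(y)}{1-u}\Big)=\int_0^1(a(x)+a(y))\,k_{ta}\,dt .$$
By Lemma B.2,
$$T_{\mathbf z}(\sigma,\sigma)\ge\int_0^1(a\sigma,\sigma)_{ta}\,dt\ge\alpha\int_0^1\|\sigma\|_{ta}^2\,dt .$$
The segment from $ta$ to the constant $t\beta$ is admissible. By Lemma B.2, the hypothesis of (11) holds along it with $w=t(\beta-a)$. Hence $\|\sigma\|_{ta}\ge\|\sigma\|_{t\beta}$. Since $\ell=\int_0^1k_{t\beta}\,dt$, the lower bound follows.

For the upper bound, write
$$T_{\mathbf z}(x,y)=\int_0^1\frac{a(x)\,dt}{1+b_t(x)+b_t'(y)-u(x,y)},\qquad b_t=t(a-\alpha/2),\quad b'_t=t\alpha/2 .$$
Both $b_t$ and $b_t'$ are admissible. By Lemma B.2, and by (11) with $w=b_t-b_t'=t(a-\alpha)$,
$$\|a\tau\|_{b_t}\le\beta\|\tau\|_{b_t}\le\beta\|\tau\|_{b'_t}.$$
Now apply (10), substitute $s=t\alpha/2$, and use $\alpha/2\le\beta$:
$$|T_{\mathbf z}(\tau,\sigma)|\le\beta\int_0^1\|\tau\|_{t\alpha/2}\|\sigma\|_{t\alpha/2}\,dt\le\frac{2\beta}\alpha\int_0^\beta\|\tau\|_s\|\sigma\|_s\,ds\le\frac{2\beta^2}\alpha\|\tau\|_\ell\|\sigma\|_\ell .$$
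Finally, $2\beta^2/\alpha=8/(n\delta)$. ∎

### B.4 Conclusion

Lemma B.3, and Lemma B.1 with $b=0$, are inequalities between integrals of bounded continuous kernels. They extend to all finite signed measures by weak approximation of the positive and negative parts.

*Case (M).* Put $\Phi_\mu(x)=\int\log\sum_{i=1}^Bk(x,z_i)\,d\mu^{\otimes B}$, so that $\phi_{p,q}=\Phi_q-\Phi_p$. Differentiate this polynomial in a direction $\sigma$ of mass zero. The term $\log\sum_{j\le n}k(x,z_j)$ does not depend on $y$, so it may be subtracted under $\int d\sigma(y)$. This gives
$$M_\mu\sigma(x)=B\iint T_{\mathbf z}(x,y)\,d\sigma(y)\,d\mu^{\otimes n}(\mathbf z).$$
Since $1\le B/n\le2$, Lemma B.3 gives (7). Then (6) follows from
$$\phi_{p,q}=\int_0^1M_{p+s(q-p)}(q-p)\,ds .$$

*Cases (P) and (S).* Here $\phi_{p,q}=\bar w\,K(q-p)$ and $M_p\sigma=\tilde w\,K\sigma$. The weights $\bar w$ and $\tilde w$ are averages of functions $w=1/K\mu$ with $\mu\in\mathcal P(\mathcal X)$. For each such function, $\langle wK\sigma,\tau\rangle=(w\tau,\sigma)_0$. By (12), Lemma B.1 applies with $b=0$ and $\gamma'=\sqrt\rho$. This gives (6) and (7), with $2$ in place of $16/\delta$. ∎

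## C Regularity of the Potentials

Assumption 4.5 holds in Appendices C–E. Let $\Pi_J$ be the projection onto the $e_i$ with $\omega_i\le J$.

**Lemma C.1 (Spectral bounds).** There are $c_1,C_1>0$ such that, for all $J,r\ge0$,
$$\|\Pi_J\psi\|_{\mathcal H_\ell}\le Ce^{C_1J}\|\psi\|_{L^2},\qquad \|(I-\Pi_J)\psi\|_{H^r}\le C_re^{-c_1J}\|\psi\|_{\mathcal H_\ell}.$$

*Proof.* The first bound follows from $\ell\succeq c\sum_ie^{-2C_1\omega_i}e_i\otimes e_i$ for some $c>0$. In setting (b), this is the term $j=1$ of (5).

In setting (a), $u^j\succeq b_1^j(x^\top y)^j$. By the Funk–Hecke formula, $(x^\top y)^j$ acts on harmonics of degree $j$ with eigenvalue
$$\prod_{i=1}^j\frac i{d+2i-2}\ge d^{-j}.$$
So the zonal kernel $\ell$ has eigenvalue at least $(1+2\beta)^{-j-1}(b_1/d)^j$ there. These harmonics have frequency at least $j$, which proves the claim.

For the second bound we use Seeley's theorem [21]. A function on a compact real-analytic Riemannian manifold is analytic exactly when its Laplace coefficients decay exponentially in the frequency. Apply this on $\mathcal X\times\mathcal X$. In both settings $u$ is analytic, hence so is $k$, and therefore $\|e_i\|_k\le Ce^{-2c_1\omega_i}$. By (5),
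$$|\langle\psi,e_i\rangle|\le\|\psi\|_{\mathcal H_\ell}\|e_i\|_\ell\le Ce^{-2c_1\omega_i}\|\psi\|_{\mathcal H_\ell}.$$
Sum over $\omega_i>J$ using Weyl's law. ∎

**Lemma C.2 (Quadratic remainder).** For every $r$, uniformly in $p,q\in\mathcal P(\mathcal X)$,
$$\|\phi_{p,q}-M_p(q-p)\|_{C^r}\le C_r\|q-p\|_\ell^2 .$$

*Proof.* Since $u$ is smooth, so is its feature map $\xi$. Put
$$U_j\mu(x)=\int u(x,y)^j\,d\mu(y)=\Big\langle\xi(x)^{\otimes j},\int\xi^{\otimes j}d\mu\Big\rangle .$$
The Leibniz rule, the bound $\|\xi\|^2\le\rho$ and (5) give
$$\|U_j\mu\|_{C^r}\le C_r(1+j)^r\rho^{j/2}\|\mu\|_{u^j}\le C_r'(1+j)^r\gamma^j\|\mu\|_\ell. \tag{13}$$
Write $\sigma=q-p$. In case (P), summing (13) gives $\|K\sigma\|_{C^r}\le C_r\|\sigma\|_\ell$. Since $\frac12\le P,Q\le R$, Taylor's formula for $f'(1+K\sigma/P)$ proves the claim.

In cases (M) and (S), $\hat\phi(x)=\Psi(u(x,Z_1),\dots,u(x,Z_m))$, where $Z_1,\dots,Z_m$ are the samples. The function $\Psi$ is holomorphic on the unit polydisc, because $\operatorname{Re}\frac1{1-\zeta}>\frac12$ for $|\zeta|<1$. Expand $\Psi$ in its Taylor series. Cauchy's estimates, (13) and $\gamma<1$ show that
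$$(\mu_1,\dots,\mu_m)\mapsto\int\hat\phi\,d\mu_1\cdots d\mu_m$$
is a bounded multilinear map from the norm $\|\cdot\|_\ell$ to $C^r$.

Substitute $q=p+\sigma$ and expand. The constant term is $\phi_{p,p}=0$, and the linear term is $M_p\sigma$. The remaining terms are $O(\|\sigma\|_\ell^2)$, since $\|p\|_\ell$ and $\|\sigma\|_\ell$ are at most $2\sqrt R$. ∎

## D Proof of Stability (Theorem 4.6)

All constants below are uniform over $p\in\mathcal F$. Write $\Lambda=\log(e+t)$.

### D.1 The Linearized Flow

Let $L=-\operatorname{div}(p\nabla\cdot)$. Let $H$ be the space of $H^{-1}$ distributions of mass zero, with the equivalent inner product $(\sigma,\tau)_H=\langle L^{-1}\sigma,\tau\rangle$.

By Lemma C.1, $\|\sigma\|_\ell\le C\|\sigma\|_H$. So $A=LM_p$ extends to a bounded operator on $H$, and
$$(A\sigma,\tau)_H=\langle M_p\sigma,\tau\rangle,\qquad \|A\sigma\|_H=\|\nabla M_p\sigma\|_{L^2(p)} .$$

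By (7), the numerical range of $A$ on the complexification lies in a sector $|\arg z|\le\vartheta<\pi/2$, with $\vartheta$ depending only on $\delta$. Hence $e^{-zA}$ is a contraction for $|\arg z|\le\pi/2-\vartheta$. Cauchy's estimate and the boundedness of $A$ give
$$\|e^{-tA}\|\le1,\qquad \|Ae^{-tA}\|\le\frac C{e+t}. \tag{14}$$
The same bounds hold for the adjoint $A^*$.

**Lemma D.1.** For every integer $N\ge0$ and every $\sigma\in H^{N-1}$ of mass zero,
$$\|e^{-tA}\sigma\|_H+(e+t)\|Ae^{-tA}\sigma\|_H\le C_N\Lambda^{-N}\|\sigma\|_{H^{N-1}} .$$

*Proof.* Let $\psi=L^{-1}\sigma$ have mean zero. Elliptic regularity gives $\|\psi\|_{H^{N+1}}\le C\|\sigma\|_{H^{N-1}}$. Take $J=\Lambda/(4C_1)$. The high frequencies satisfy
$$\|L(I-\Pi_J)\psi\|_H\le C\Lambda^{-N}\|\psi\|_{H^{N+1}},$$
and $e^{-tA}$ does not increase this norm.

For the low frequencies, let $\|\tau\|_H=1$ and $\tau_t=e^{-tA^*}\tau$. By (7) and (14),
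$$\delta\|\tau_t\|_\ell^2\le(A^*\tau_t,\tau_t)_H\le\frac C{e+t}.$$
Lemma C.1 then gives
$$|(e^{-tA}L\Pi_J\psi,\tau)_H|=|\langle\Pi_J\psi,\tau_t\rangle|\le\frac{Ce^{C_1J}}{(e+t)^{1/2}}\|\psi\|_{L^2}=\frac{C\|\psi\|_{L^2}}{(e+t)^{1/4}} .$$
This bounds the first term. For the second, write $Ae^{-tA}=(Ae^{-tA/2})e^{-tA/2}$ and use (14). ∎

### D.2 The Nonlinear Flow

Put $\sigma_t=q_t-p$, and define
$$X_N(T)=\sup_{t\le T}\Lambda^N\big(\|\sigma_t\|_H+(e+t)\|A\sigma_t\|_H\big).$$

**Lemma D.2 (Gain of one logarithm).** For each integer $N\ge s_0+5$ there is an increasing function $\Gamma_N$, independent of $T$ and $q_0$, with the following property. If $E=X_N(T)+\|\sigma_0\|_{H^{N+1}}$, then
$$\|\sigma_t\|_{H^r}\le\Gamma_N(E)\,E\,\Lambda^{r+2-N}\qquad(t\le T,\ 0\le r\le N+1), \tag{15}$$
$$X_{N+1}(T)\le C_N\|\sigma_0\|_{H^N}+\Gamma_N(E)\,E^2. \tag{16}$$

*Proof.* The constant in $\lesssim$ may depend on $N$ and increase with $E$. Write $\phi=\phi_{p,q_t}$ and $v=-\nabla\phi$.

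**Step 1: The velocity.** By (7),
$$\|\sigma\|_\ell^2\le\delta^{-1}\|A\sigma\|_H\|\sigma\|_H\lesssim\frac{E^2\Lambda^{-2N}}{e+t}. \tag{17}$$
Split $M_p\sigma$ at frequency $J=\Lambda/c_1$. Lemmas C.1 and C.2, together with (7), give for $0\le r\le N+2$
$$\|v\|_{H^r}\lesssim\Lambda^r\|A\sigma\|_H+\frac{\|\sigma\|_\ell}{e+t}+\|\sigma\|_\ell^2\lesssim\frac{E\,\Lambda^{r-N}}{e+t}. \tag{18}$$
Since $H^{s_0}\subset C^1$ and $N\ge s_0+2$, we get $\int_0^T\|v\|_{C^1}\,dt\lesssim E$. Following characteristics then gives $\|q_t\|_\infty\lesssim1$.

**Step 2: High norms.** We have $\partial_t\sigma+\operatorname{div}(\sigma v)=-\operatorname{div}(pv)$. For integers $r\ge1$, Moser's product and commutator estimates [22] give
$$\|\sigma v\|_{H^r}\le C\big(\|\sigma\|_{H^r}\|v\|_\infty+\|\sigma\|_\infty\|v\|_{H^r}\big),$$
$$\frac d{dt}\|\sigma\|_{H^r}\le C\big(\|v\|_{C^1}\|\sigma\|_{H^r}+(1+\|\sigma\|_\infty)\|v\|_{H^{r+1}}\big).$$
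Take $r=N+1$. By (18) and Grönwall's lemma,
$$\|\sigma_t\|_{H^{N+1}}\lesssim E+E\int_0^t\frac{\log^2(e+t')}{e+t'}\,dt'\lesssim E\Lambda^3 .$$
Interpolate this with $\|\sigma_t\|_{H^{-1}}\lesssim E\Lambda^{-N}$. The resulting exponent of $\Lambda$ in $H^r$ is
$$-N+\frac{(N+3)(r+1)}{N+2}\le r+2-N .$$
This proves (15). In particular, $\|\sigma_t\|_\infty\lesssim E\Lambda^{s_0+2-N}$.

**Step 3: The forcing.** Write $\partial_t\sigma=-A\sigma+g$, where
$$g=-L(\phi-M_p\sigma)-\operatorname{div}(\sigma v).$$
Lemma C.2, the product estimate, and (15), (17) and (18) give
$$\|g\|_{H^N}\lesssim\|\sigma\|_\ell^2+\|\sigma\|_{H^{N+1}}\|v\|_\infty+\|\sigma\|_\infty\|v\|_{H^{N+1}}\lesssim\frac{E^2\Lambda^{s_0+3-N}}{e+t}\le\frac{E^2\Lambda^{-2}}{e+t},$$
$$\|g\|_H\lesssim\|\sigma\|_\ell^2+\|\sigma\|_\infty\|v\|_{L^2}\lesssim\frac{E^2\Lambda^{s_0+2-2N}}{e+t}\le\frac{E^2\Lambda^{-N-3}}{e+t}.$$

**Step 4: Duhamel's formula.** We have
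$$\sigma_t=e^{-tA}\sigma_0+\int_0^te^{-(t-t')A}g_{t'}\,dt' .$$
There are three contributions to $\|\sigma_t\|_H+(e+t)\|A\sigma_t\|_H$.

- The initial term contributes at most $C_N\Lambda^{-N-1}\|\sigma_0\|_{H^N}$, by Lemma D.1 with exponent $N+1$.
- By the same lemma, the interval $[0,t/2]$ contributes $\lesssim\Lambda^{-N-1}\int_0^{t/2}\|g\|_{H^N}\,dt'\lesssim E^2\Lambda^{-N-1}$.
- By (14), the interval $[t/2,t]$ contributes
$$\lesssim E^2\Lambda^{-N-3}\Big(1+\int_{t/2}^t\frac{dt'}{e+t-t'}\Big)\lesssim E^2\Lambda^{-N-2}.$$

Together these give (16). ∎

**Proof of Theorem 4.6.** Let $N_0=s_0+5$ and $\varepsilon=\|\sigma_0\|_{H^{s_*}}$. We may assume $\varepsilon>0$. The function $E(T)=X_{N_0}(T)+\varepsilon$ is continuous. Since $X_{N_0}\le X_{N_0+1}$, (16) gives a constant $C_2$ with
$$E(0)\le C_2\varepsilon,\qquad E(T)\le C_2\varepsilon+\Gamma_{N_0}(E(T))\,E(T)^2 .$$
Choose $\varepsilon_0$ so that $2C_2\varepsilon_0\le1$ and $4C_2\Gamma_{N_0}(1)\varepsilon_0<1$. Then $E(T)$ never reaches $2C_2\varepsilon$. Now (15) with $r=s_0$ proves part 1.

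By (16) and induction, $\sup_TX_N(T)$ is finite for every $N$. Its bound depends only on $N$, $\mathcal F$ and finitely many Sobolev norms of $\sigma_0$. No further smallness is needed in this induction. Applying (15) with $N$ large proves part 2. ∎

## E Proof of Global Convergence (Theorem 4.7)

For $i\ge1$, put $S_i=1-2^{-i}$, and let $S_0=0$. The heat kernel is smooth at positive times, and $p^s\ge(1-s)\min q_0$. Hence
$$\mathcal F_i=\{p^s:\ 0\le s\le S_i,\ p\in\mathcal P(\mathcal X)\}$$
is a regular family. Moreover, $s\mapsto p^s$ is Lipschitz from $[0,S_i]$ to $H^{s_*}$, uniformly in $p$.

**The levels.** Let $\varepsilon_0^{(i)}$ and $C^{(i)}$ be the constants of Theorem 4.6 for $\mathcal F_i$. Set
$$\varepsilon^{(i)}=\min\big\{\varepsilon_0^{(i)}/2,\ 2^{-i}/C^{(i)}\big\}.$$
Subdivide $[S_{i-1},S_i]$ into finitely many steps, so finely that consecutive densities $p^s$ differ by at most $\varepsilon^{(i)}$ in $H^{s_*}$ for every $p$.

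This gives levels $0=s^{(0)}<s^{(1)}<\cdots\to1$. Write $p_j=p^{s^{(j)}}$. Put $\varepsilon_j=\varepsilon^{(i)}$ when $[s^{(j-1)},s^{(j)}]\subset[S_{i-1},S_i]$.

**The times.** We choose times $t_j$, independent of $p$, with two properties:

- $\|q_{t_j}-p_j\|_{H^{s_*}}\le\varepsilon_{j+1}$ for every $p$.
- $q_{t_j}$ is bounded in every Sobolev space, uniformly in $p$.

Both hold at $t_0=0$, because $p_0=q_0$. Given $t_{j-1}$, run the flow with target $p_j$. The initial distance to this target is at most $2\varepsilon_j\le\varepsilon_0^{(i)}$, so Theorem 4.6 applies.

By part 2 of that theorem, $q_t$ stays bounded and tends to $p_j$ in every $H^r$, uniformly in $p$. So some $t_j\ge t_{j-1}+1$ has both properties. Define $s(t)=s^{(j)}$ on $[t_{j-1},t_j)$.

**The limit.** On $[t_{j-1},t_j)$, part 1 gives $\|q_t-p^{s(t)}\|_\infty\le2^{1-i}$. Since $W_2^2\le(\operatorname{diam}\mathcal X)^2\|\cdot\|_{L^1}$, it follows that $\sup_pW_2(q_t,p^{s(t)})\to0$.

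Let $h_\tau$ be the heat kernel. Then
$$W_2^2(p^s,p)\le(1-s)(\operatorname{diam}\mathcal X)^2+\sup_x\int\operatorname{dist}(x,y)^2\,h_{1-s}(x,y)\,dy .$$
The right side does not depend on $p$ and tends to $0$ as $s\to1$. This proves the first claim.

**Smooth positive targets.** The segment from $q_0$ to $p$ is a single regular family. Divide it into finitely many steps of $H^{s_*}$-length at most $\varepsilon_0/2$, and repeat the induction. The last stage has target $p$ and runs forever. Part 2 of Theorem 4.6 gives convergence in $C^\infty$. ∎

## F Proof of Exact Recovery (Theorem 4.9)

Every KDE lies in $[\frac12,R]$ and has gradient at most $M_k$. Hence $|\nabla\hat\phi|\le4(1+R)M_k$ in all three cases, and each update direction has norm at most $\Gamma$.

Let $\mathsf m(\theta)=\int\ell(\cdot,y)\,dq_\theta(y)$. The latent is independent of the batches, so the mean update direction is $-b(\theta)$, where
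$$b(\theta)=\nabla_{\theta'}\langle\phi_{p,q_\theta},q_{\theta'}\rangle\big|_{\theta'=\theta}=D\mathsf m(\theta)^*\phi_{p,q_\theta}. \tag{19}$$

The set $\Theta^*$ is closed. Let $\theta^*$ be a point of it nearest to $\theta$. Write $\mathsf d=|\theta-\theta^*|$ and $m=\|q_\theta-p\|_\ell$, and suppose that $\mathsf d\le r$. Then $\mathsf d^2\le rm/\varsigma$. Taylor's formula and (6) give
$$b(\theta)\cdot(\theta-\theta^*)\ge\delta m^2-\frac{16m}\delta\cdot\frac L2\,\mathsf d^2\ge\Big(\delta-\frac{8Lr}{\delta\varsigma}\Big)m^2\ge\frac{\delta\varsigma^2}2\,\mathsf d^2 .$$

Let $\mathsf d_t=\operatorname{dist}(\theta_t,\Theta^*)$, and let $\mathsf T$ be the first time at which $\mathsf d_t>r$. For $t<\mathsf T$,
$$\mathbb E[\mathsf d_{t+1}^2\mid\theta_0,\dots,\theta_t]\le(1-\delta\varsigma^2\eta_t)\,\mathsf d_t^2+\Gamma^2\eta_t^2 .$$
So $\mathsf d_{t\wedge\mathsf T}^2+\Gamma^2\sum_{i\ge t\wedge\mathsf T}\eta_i^2$ is a nonnegative supermartingale. The maximal inequality gives the stated lower bound on the probability that $\mathsf T=\infty$.

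On that event, almost surely $\mathsf d_t$ converges and $\sum_t\eta_t\mathsf d_t^2<\infty$. Since $\sum_t\eta_t=\infty$, the limit is $0$. ∎

## G Proofs of the Counterexamples

### G.1 Proof of Proposition 5.1

Let $p$ be uniform. The law of $S=\sum_{j=1}^{B-1}e^{\kappa x^\top Z_j}$ does not depend on $x$, and it has compact support in $(0,\infty)$. The formula for $M_p$ in B.4 holds for any positive kernel. It shows that $M_p$ has kernel $B\,g(x^\top y)$, where
$$g(t)=\mathbb E\log(1+e^{\kappa t}/S).$$
The function $g$ is positive and strictly convex on $\mathbb R$. It is holomorphic for $|\operatorname{Im}t|<\pi/\kappa$, and it is $O(t)$ as $t\to+\infty$.

The linearized flow is $\partial_t\sigma=\Delta M_p\sigma$. It therefore suffices to find a negative eigenvalue of $g(x^\top y)$ on harmonics of positive degree.

Suppose there is none. Since $g>0$, the kernel is then psd. Restricting it to a great circle gives $g(\cos\theta)=\sum_jc_j\cos j\theta$ with $c_j\ge0$. By analyticity, $F(w)=\sum_jc_jw^j$ has radius of convergence $\varrho>1$, and
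$$F(w)=2g\Big(\frac{w+w^{-1}}2\Big)-F(1/w)\qquad(1\le w<\varrho).$$
If $\varrho<\infty$, the right side continues $F$ analytically across $w=\varrho$. This contradicts Pringsheim's theorem, which says that a power series with nonnegative coefficients is singular at its radius of convergence.

So $\varrho=\infty$, and $F(w)=O(w)$ as $w\to+\infty$. This forces $c_j=0$ for $j\ge2$. Then $g$ is affine on $[-1,1]$, a contradiction. ∎

### G.2 Proof of Theorem 5.2

By Schoenberg's theorem, $g$ is completely monotone. It is therefore decreasing and smooth on $(0,\infty)$, and the hypothesis gives $g\to0$. Put $\psi=1/g$, and suppose that (8) never occurs.

**Step 1: A psd kernel.** Let $\tau$ be any finitely supported signed measure. Let $\mu$ be uniform on $\{0,v\}$, and let $\sigma$ be $\tau$ minus its translate by $v$. Letting $|v|\to\infty$ gives $\langle K\tau/k(\cdot,0),\tau\rangle\ge0$. Hence
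$$g(|x-y|^2)\big(\psi(|x|^2)+\psi(|y|^2)\big)$$
is psd in every dimension.

Test this kernel on $n$ points of norm $\sqrt s$ and $n$ points of norm $\sqrt t$, all mutually orthogonal. Use equal weights within each group, and let $n\to\infty$. This yields
$$H(s,t)^2\le H(s,s)H(t,t),\qquad H(s,t)=\frac{\psi(s)+\psi(t)}{\psi(s+t)}. \tag{20}$$

**Step 2: Growth of $\psi$.** Since $H(0,0)=2$ and $H(0,t)\ge1$, (20) gives $\psi(2t)\le4\psi(t)$.

Letting $s\to t$ in (20) gives $\partial_s\partial_t\log H\ge0$ on the diagonal. With $\zeta=\psi'/\psi\ge0$, this reads $\zeta(t)^2\le-4\zeta'(2t)$. Also $2\zeta-1/t\le t\zeta^2$. Integrating by parts, we obtain for $T\ge1$
$$2\int_1^T\zeta-\log T\le-\int_2^{2T}t\,\zeta'(t)\,dt\le2\zeta(2)+\int_2^{2T}\zeta\le2\zeta(2)+\int_1^T\zeta+\log4 .$$
So $\psi(T)\le CT$. This contradicts $\liminf t\,g(t)=0$, and proves (8).

**Step 3: The generator.** Take a smooth curve $\mathsf c:[0,1]\to\mathbb R^d$ through the supports of $\mu$ and $\sigma$. By weak approximation, (8) also holds for some $\mu=\mathsf c_\#\bar\mu$ and $\sigma=\mathsf c_\#\bar\sigma$. Here $\bar\mu$ is a smooth positive density on $[0,1]$, and $\bar\sigma$ is a smooth function of integral zero.

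For small $\theta$, let $G_\theta$ be $\mathsf c$ composed with the quantile function of $\bar\mu+\theta\bar\sigma$, with a uniform latent. Then $q_\theta=\mu+\theta\sigma$. Take $p=\mu$. The first expression in (19) gives the mean update
$$-b(\theta)=-f''(1)\,\langle K\sigma/K\mu,\sigma\rangle\,\theta+O(\theta^2).$$
The coefficient of $\theta$ is positive, so $\theta=0$ is repelling. ∎
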